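# Fairness of Exposure in Stochastic Bandits with Arbitrary Merit Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that gives items exposure according to their merit has to learn that merit from user feedback. Existing guarantees for this task degrade with the steepness of the merit function, and they are vacuous for quality thresholds and rank-based rules. We show that Thompson sampling needs no regularity beyond monotonicity. For every increasing merit function, and more generally for every rule under which improving one item never helps another, its Bayesian fairness regret with $K$ arms and a standard normal prior is at most $C\sqrt{KT}$ for an absolute constant $C$. Our main result extends this to contextual bandits. If users are drawn from an arbitrary fixed distribution and each item has a Gaussian intercept with standard deviation $\sigma$, the regret is $\widetilde O(\sqrt{dT}/\sigma)$ for $d$-dimensional linear models. It remains of order $\sqrt T$, up to logarithms, for every class of bounded eluder dimension and metric entropy. The multi-armed bound is optimal up to a constant and the linear bound up to logarithms. For non-stationary users, the optimal exponent becomes $2/3$.

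## 1 Introduction

Online platforms use bandit algorithms to decide which products, songs and articles their users see. These decisions also determine what sellers, artists and writers earn. Wang, Bai, Sun and Joachims (2021) therefore introduced the FairX setting, in which each item should receive exposure proportional to a merit function $f$ of its mean reward. Their *fairness regret* is the cumulative $\ell^1$ distance from this allocation.

The appeal of the setting is that the application chooses $f$. The existing theory, however, restricts that choice severely. Its fairness bounds carry a factor $L/\gamma$, where $L$ is the Lipschitz constant of $f$ and $\gamma$ is its minimum. Wang et al. prove that the worst-case regret is linear if either quantity is uncontrolled, and the same factor appears in their Bayesian bounds.

To see what this excludes, consider a music service that divides its front page among the albums whose listening rate clears a quality bar. This merit function is discontinuous. A service that gives fixed shares to its top five albums has no merit function at all. Even the function $e^{10\mu}$ from the experiments of Wang et al. has $L/\gamma>2\cdot10^5$ on $[0,1]$. It is thus natural to ask whether a platform must weaken its notion of fairness in order to learn it quickly.

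We show that it need not, provided each item's quality has an uncertain component of its own. The Thompson sampling (TS) algorithms of Wang et al., run without modification, then satisfy fairness bounds that do not depend on the rule.

| Setting | Bayesian fairness regret in Wang et al. | This paper, uniformly over rules |
|---|---|---|
| Multi-armed, standard normal prior | $\widetilde O(L\sqrt{KT}/\gamma)$ | $\Theta(\sqrt{KT})$ |
| Linear, item intercepts, i.i.d. users | $\widetilde O(L\sqrt{dT}/\gamma)$ | $\widetilde\Theta(\sqrt{dT}/\sigma)$ |
| Linear, item intercepts, any fixed user sequence | $\widetilde O(L\sqrt{dT}/\gamma)$ | $\widetilde\Theta(T^{2/3})$ in $T$ |
| General class, item intercepts, i.i.d. users | not covered | $\widetilde O(d_E\sqrt{T\ln\mathcal N}/\sigma)$ |

Here $d_E$ is the eluder dimension and $\mathcal N$ is a covering number. The last bound also holds for an algorithm that uses no prior, with everything except the intercepts chosen adversarially.

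The fact that random instances are rarely borderline does not explain these rates. In the contextual setting it gives only $T^{2/3}$, and the third row shows that it cannot give more. The $\sqrt T$ rate arises because the exposure that items *deserve* supplies almost all the information needed to decide the borderline cases.

## 2 Related Work

Merit-based fairness of exposure was developed for rankings by Singh and Joachims (2018). Other notions of fairness to arms require that better arms are never disfavored (Joseph et al., 2016; Zhang and Wang, 2026), impose exposure floors (Patil et al., 2020), or play each arm with the probability that its reward is the largest (Liu et al., 2017). Sharma et al. (2026) study merit-based exposure under combinatorial full-bandit feedback. These works each fix a criterion, whereas we seek one guarantee for a whole family of criteria.

The exponential merit $e^{c\mu}$ also arises in KL-regularized bandits (Zhao et al., 2025; Ji et al., 2026; Wang, Hong and Wang, 2026). By Pinsker's inequality, the near-optimal bound of Ji et al. implies fairness regret $\widetilde O(c\sqrt{KT})$. That guarantee holds for every instance, but it concerns one family of merit functions and grows with their steepness.

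Averaging gap-dependent bounds over a prior goes back to Lai (1987), and our count of over-optimistic samples is in the style of Agrawal and Goyal (2017). Our results can also be read as a smoothed analysis (Spielman and Teng, 2004). Kannan et al. (2018) smooth contextual bandits by perturbing every context in every round. We perturb $K$ numbers once, and the contexts may be discrete or degenerate. We use the posterior-matching property and the eluder dimension of Russo and Van Roy (2013, 2014), and the log-determinant potential of Dani et al. (2008). Our subsampling step is related to the estimation of leverage scores from uniform samples (Cohen et al., 2015).

The closest work is Wang et al. (2021), whose regret notions and TS algorithms we adopt. Their worst-case lower bounds show that a rule-independent guarantee must average over instances. Their linear bound allows arbitrary contexts. Ours needs two conditions on the environment in place of their two conditions on $f$, and we prove that neither can be removed.

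## 3 Stochastic Multi-Armed Bandits with Arbitrary Merit

We first describe the family of fairness rules and the limits on learning them. We then show that FairX-TS attains these limits.

### 3.1 FairX Setting with Competitive Rules

There are $K\ge2$ arms and $T\ge2$ rounds. The means $\mu^\star_a\sim\mathcal N(c_a,\sigma^2)$ are independent, with $0<\sigma\le1$. In round $t$ the learner chooses a distribution $\pi_t$, draws $a_t\sim\pi_t$, and observes $\mu^\star_{a_t}$ plus independent $\mathcal N(0,1)$ noise.

A *rule* is a map $\Phi$ from $\mathbb R^K$ to distributions on $[K]$, and the fair policy is $\pi^\star=\Phi(\mu^\star)$. All maps in this paper are assumed measurable. The Bayesian fairness regret is
$$\mathrm{BayesFR}_T=\mathbb E\sum_{t=1}^T\|\pi_t-\pi^\star\|_1 .$$
We place one condition on the rule.

**Condition 3.1.1 (Competition).** For all $a\ne a'$, the exposure $\Phi_a(m)$ is nonincreasing in $m_{a'}$.

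Since exposures sum to one, $\Phi_a(m)$ is then nondecreasing in $m_a$. The condition is a weak form of the monotonicity axiom for contest success functions (Skaperdas, 1996). It holds for:

- the merit rule $\Phi_a(m)=f(m_a)/\sum_{a'}f(m_{a'})$, for any nondecreasing $f>0$;
- rules that assign nonincreasing shares by rank, with ties broken by index, including winner-takes-all;
- the calibrated rule of Liu et al. under our reward model;
- mixtures of these with each other and with fixed exposure floors.

The following theorem gives the best rate that can hold for all these rules. It also shows that monotonicity is needed.

**Theorem 3.1.2 (Lower Bounds on Fairness Regret).** *Let all $c_a=0$.*

1. *For $f(y)=1+\mathbb 1\{y\ge0\}$ and $T\ge K/\sigma^2$, every algorithm has $\mathrm{BayesFR}_T=\Omega(\sqrt{KT}/\sigma)$.*
2. *For $K=2$, $\sigma=1$ and each $T$, there is a non-monotone merit function with values in $\{1,2\}$ for which every algorithm has $\mathrm{BayesFR}_T=\Omega(T)$.*

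Throughout, $O$ and $\Omega$ hide only absolute constants. Proofs are deferred to Appendix A.

### 3.2 FairX-TS Algorithm

> **Algorithm 1: FairX-TS** (Wang et al., 2021, stated for a general rule)
>
> For $t=1,2,\dots$
> 1. Draw $m_t$ from the posterior of $\mu^\star$.
> 2. Set $\pi_t=\Phi(m_t)$ and play $a_t\sim\pi_t$.
> 3. Update the posterior with the observed reward.

**Theorem 3.2.1 (FairX-TS Fairness Regret).** *There is an absolute constant $C$ such that, for every rule satisfying Condition 3.1.1, FairX-TS has $\mathrm{BayesFR}_T\le C\sqrt{KT}/\sigma$.*

The case $c=0$, $\sigma=1$ is exactly the Bayesian setting of Wang et al. There, the theorem removes both $L/\gamma$ and all logarithms from their bound. Their $\widetilde O(\sqrt{KT})$ bound on reward regret needs no condition on $f$, so the algorithm achieves both guarantees at once.

The difficulty is that an arm can be over-exposed merely because its competitors were underestimated, and playing that arm does not correct the error. The next lemma removes this case. Define the *excess*
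$$q_a(m,m')=\Big(\min\{\Phi_a(m),\,\Phi_a(m_a,m'_{-a})\}-\Phi_a(m')\Big)_+ .$$
When $m$ is the sample and $m'$ is the truth, this is exposure that arm $a$ actually receives and that is explained by its own overestimate.

**Lemma 3.2.2 (Symmetrization).** *Under Condition 3.1.1,*
$$\|\Phi(m)-\Phi(m')\|_1\le2\sum_a\big(q_a(m,m')+q_a(m',m)\big).$$

The sample and the truth are exchangeable given the history. Writing $q_{t,a}=q_a(m_t,\mu^\star)$, we obtain
$$\mathrm{BayesFR}_T\le4\,\mathbb E\sum_{t,a}q_{t,a}.\tag{1}$$

## 4 Stochastic Contextual Bandits with Arbitrary Merit

We now turn to personalized recommendation. Here an item may clearly deserve exposure for some users and be borderline for others.

### 4.1 FairX Setting for Contextual Bandits

In round $t$ the learner first sees a context $X_t$. Arm $a$ then has mean $\mu^\star(X_t,a)$, and rewards have independent $\mathcal N(0,1)$ noise. The contexts are independent of $\mu^\star$. The rule $\Phi(X,m)$ may depend on the context, and we require Condition 3.1.1 for each $X$. Regret is measured against $\pi^\star_t=\Phi(X_t,\mu^\star(X_t,\cdot))$.

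**Condition 4.1.1 (Item Effects).** We have $\mu^\star(X,a)=g(X,a)+b_a$, where $b\sim\mathcal N(0,\sigma^2I_K)$ is independent of $g$, and $0<\sigma\le1$.

**Condition 4.1.2 (Stationary Users).** The contexts are i.i.d. from an arbitrary unknown distribution $\mathcal D$.

In the *linear setting* of Wang et al., $X_t=(x_{t,a})_{a\in[K]}$ with $\|x_{t,a}\|_2\le1$, the means are $\theta^\star\cdot x_{t,a}$, and $\theta^\star\sim\mathcal N(0,I_d)$. We say that it *has item effects* if the last $K$ coordinates of $x_{t,a}$ equal $\sigma\mathbf e_a$. This implies Condition 4.1.1, and $d$ counts these $K$ coordinates. Item-specific parameters are standard in recommendation, for example in the models of Li et al. (2010).

The next two theorems show what each condition contributes.

**Theorem 4.1.3 (Lower Bound in Terms of the Item Effects).** *Let $d\ge2K$, $\sigma\le1/2$, $T\ge d/\sigma^2$ and $f(y)=1+\mathbb 1\{y\ge0\}$. There is a linear problem with item effects and stationary users on which every algorithm has $\mathrm{BayesFR}_T=\Omega(\sqrt{dT}/\sigma)$.*

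In particular, the regret becomes linear when $\sigma$ shrinks to $\sqrt{d/T}$.

**Theorem 4.1.4 (Lower Bound without Stationary Users).** *Let $K=2$, $d=3$ and $\sigma=1/2$. For every sufficiently large $T$, there are a nondecreasing merit function and a fixed context sequence with item effects on which every algorithm has $\mathrm{BayesFR}_T=\Omega(T^{2/3})$.*

### 4.2 FairX-LinTS Algorithm

> **Algorithm 2: FairX-LinTS** (Wang et al., 2021, stated for a general rule)
>
> For $t=1,2,\dots$
> 1. Observe $X_t$ and draw $\theta_t$ from the posterior of $\theta^\star$.
> 2. Set $m_{t,a}=\theta_t\cdot x_{t,a}$ and $\pi_t=\Phi(X_t,m_t)$, and play $a_t\sim\pi_t$.
> 3. Update the posterior with the observed reward.

Let $\ell=\lceil\log_2(KT)\rceil$. The following is our main result.

**Theorem 4.2.1 (FairX-LinTS Fairness Regret).** *In the linear setting with item effects and stationary users, for every rule satisfying Condition 3.1.1, FairX-LinTS has*
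$$\mathrm{BayesFR}_T=O\big(\ell^4\sqrt{dT}/\sigma\big).$$

**Theorem 4.2.2 (FairX-LinTS Fairness Regret without Stationary Users).** *If the contexts instead form any fixed sequence with item effects, then $\mathrm{BayesFR}_T=\widetilde O\big(d^{1/3}(T/\sigma)^{2/3}\big)$.*

Up to logarithms, the first bound is tight in $d$, $T$ and $\sigma$, and the second is tight in $T$. The reward regret bound of Wang et al. again applies unchanged.

Theorem 4.2.1 also has a consequence for conventional bandits. Under winner-takes-all, it says that linear TS plays a suboptimal arm only $\widetilde O(\sqrt{dT}/\sigma)$ times in expectation. No density, diversity or eigenvalue assumption on $\mathcal D$ is required.

The idea of the proof is to raise one item's intercept in steps of size $v$. The users for whom the item is borderline at one step are users for whom it deserves exposure at all later steps. The new information in the borderline cases therefore telescopes, and its total over all steps and items is $\widetilde O(d)$. The prior spreads over about $\sigma/v$ steps, so at a typical step only $\widetilde O(dv/\sigma)$ directions are new. Each takes about $v^{-2}$ plays to learn, for a cost of $\widetilde O(d/(\sigma v))$. Errors smaller than $v$ cost $\widetilde O(Tv/\sigma)$, and balancing the two gives the theorem.

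One obstacle remains: the learner collects the deserved observations only to the extent that it is already fair. We resolve this circularity by subsampling, which bounds the damage from missing observations by half of the regret itself.

### 4.3 General Reward Models

Let $g$ lie in a class $\mathcal F$ of functions with values in $[-1,1]$, and let
$$\mathcal M=\{(X,a)\mapsto g'(X,a)+b'_a:\ g'\in\mathcal F,\ \|b'\|_\infty\le2\ell\}.$$
Write $\mathcal N$ for the sup-norm covering number of $\mathcal M$ at radius $1/T$.

A pair $z=(X,a)$ is *$v$-independent* of a multiset $S$ if some $h\in\mathcal M-\mathcal M$ has $h(z)>v$ and $\sum_{z'\in S}h(z')^2\le v^2$. The eluder dimension $d_E$ is the greatest length of a sequence in which, for a single $v\ge T^{-1/2}$, every element is $v$-independent of its predecessors.

We consider two algorithms that play $\Phi(X_t,m_t)$. TS takes $m_t$ from a posterior sample of $\mu^\star$. The *optimistic algorithm* takes $m_{t,a}=\sup_{\mu\in\mathcal C_t}\mu(X_t,a)$, where $\mathcal C_t$ is the least-squares confidence set of Appendix A.6. It uses no prior.

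**Theorem 4.3.1 (Fairness Regret for General Models).** *Under Conditions 3.1.1, 4.1.1 and 4.1.2, and for any distribution of $g$ on $\mathcal F$, both algorithms have*
$$\mathrm{BayesFR}_T=O\Big(\ell^{5/2}\,d_E\sqrt{(\ell+\ln\mathcal N)\,T}\,/\sigma\Big).$$

For the optimistic algorithm we may take $g$ to be any fixed element of $\mathcal F$. The intercepts are then the only random part of the instance.

## 5 Conclusions

We showed that the dependence of fairness regret on the merit function disappears once each item's quality has an uncertain component of its own. With stationary users, Thompson sampling learns every competitive rule at a $\sqrt T$ rate. The bound is optimal up to a constant for multi-armed bandits and up to logarithms for linear bandits. We do not know whether the factor $d_E$ for general models can be reduced to $\sqrt{d_E}$.

## A Proofs of the Theorems

### A.1 Proof of Lemma 3.2.2

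Let $\bar m$ be the coordinatewise maximum of $m$ and $m'$. If $m_a\le m'_a$, then $\bar m$ is obtained from $m'$ by raising coordinates other than $a$, so $\Phi_a(\bar m)\le\Phi_a(m')$. If $m_a>m'_a$, then $\bar m$ is obtained in this way from both $m$ and $(m_a,m'_{-a})$, so $\Phi_a(\bar m)$ is at most the minimum in the definition of $q_a$. Hence
$$\|\Phi(\bar m)-\Phi(m')\|_1=2\sum_a(\Phi_a(\bar m)-\Phi_a(m'))_+\le2\sum_aq_a(m,m').$$
Exchange $m$ and $m'$, and apply the triangle inequality. ∎

### A.2 Proof of Theorem 3.2.1

By translating the rule we may assume $c=0$. Below, $C$ denotes absolute constants that may change between lines. Let $N_{t,a}$ be the number of plays of $a$ before round $t$. For every $n>0$,
$$\mathbb E\Big[\sum_t\pi_t(a)\mathbb 1\{N_{t,a}<n\}\,\Big|\,\mu^\star\Big]\le\lceil n\rceil.\tag{2}$$
Set $\kappa=432$. Since $q_{t,a}\le\pi_t(a)$, the terms of (1) with $N_{t,a}<\kappa/\sigma^2$ contribute $O(K/\sigma^2)$.

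**Reduction to thresholds.** Fix $a$ and condition on $\mu^\star_{-a}$. Define
$$\phi(y)=\Phi_a(\sigma y,\mu^\star_{-a}),\qquad Z=\mu^\star_a/\sigma,\qquad Z_t=m_{t,a}/\sigma,\qquad \tau_u=\inf\{y:\phi(y)>u\}.$$
Because $\phi$ is nondecreasing,
$$q_{t,a}\le\int_0^1\mathbb 1\{\pi_t(a)>u,\ Z\le\tau_u\le Z_t\}\,du.$$
Only finite $\tau_u$ contribute, and $Z=\tau_u$ has probability zero. Fix $u$ and $Z$ with $\Delta=\tau_u-Z>0$. Let $H$ be the expected number, given $\mu^\star$, of rounds with $N_{t,a}\ge\kappa/\sigma^2$, $\pi_t(a)>u$ and $Z_t\ge\tau_u$.

**Counting crossings.** Write $N=N_{t,a}$, and let $W_N$ be the sum of the first $N$ noise terms of arm $a$. The Gaussian posterior gives
$$Z_t-Z=\frac{\sigma W_N}{1+\sigma^2N}+\frac{\xi_t}{\sqrt{1+\sigma^2N}}-\frac{Z}{1+\sigma^2N},$$
where $\xi_t$ is a fresh standard normal variable. Let $s\ge\kappa$. If $N\ge s/\sigma^2$ and $Z_t-Z\ge\Delta$, then one of the three terms is at least $\Delta/3$.

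Ville's inequality gives $\mathbb P(\exists N\ge n:W_N\ge Ny)\le e^{-ny^2/2}$, so the first case has probability at most $e^{-s\Delta^2/18}$. The Gaussian tail gives the same bound for the second. The third requires $|Z|\ge s\Delta/3$, which implies $Z^2/(2\kappa)\ge s\Delta^2/18$. Thus
$$\mathbb P\big(N\ge s/\sigma^2,\ Z_t\ge\tau_u\mid\mu^\star\big)\le3e^{Z^2/(2\kappa)-s\Delta^2/18}.$$
Together with (2), this yields
$$H\le3Te^{Z^2/(2\kappa)-\kappa\Delta^2/18},\qquad H\le\frac{2s}{\sigma^2u}+3Te^{Z^2/(2\kappa)-s\Delta^2/18}.$$
The second bound also holds for $0<s<\kappa$, by the first. Put $x=\sigma\Delta\sqrt{Tu}$ and $s=\sqrt x/\Delta^2$. Then
$$H\le CTe^{Z^2/(2\kappa)}\min\{(1+x)^{-3/2},e^{-24\Delta^2}\}\le CTe^{Z^2/(2\kappa)}(1+x)^{-5/4}e^{-4\Delta^2},$$
where the last step takes a geometric mean with weights $5/6$ and $1/6$.

**Averaging over the prior.** Since $Z+\Delta=\tau_u$, we have $(\frac12-\frac1{2\kappa})Z^2+4\Delta^2\ge0.4\,\tau_u^2$. Integrating against the density of $Z$ gives
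$$\mathbb E_Z\big[H\,\mathbb 1\{Z<\tau_u\}\big]\le CTe^{-0.4\tau_u^2}\int_0^\infty(1+\sigma\Delta\sqrt{Tu})^{-5/4}d\Delta\le\frac{C\sqrt T}{\sigma\sqrt u}\,e^{-0.4\tau_u^2}.$$
Now $e^{-0.4\tau^2}\le\int_\tau^\infty|y|e^{-0.4y^2}dy$, and $y>\tau_u$ implies $u<\phi(y)$. By Fubini's theorem and Cauchy–Schwarz,
$$\int_0^1\frac{e^{-0.4\tau_u^2}}{\sqrt u}\,du\le2\int\sqrt{\phi(y)}\,|y|e^{-0.4y^2}dy\le C\sqrt{\mathbb E_Z\,\phi(Z)}.$$
Average over $\mu^\star_{-a}$ with Jensen's inequality, and use $\sum_a\sqrt{\mathbb E\pi^\star(a)}\le\sqrt K$. This gives $\mathrm{BayesFR}_T\le C(K/\sigma^2+\sqrt{KT}/\sigma)$, which proves the claim for $T\ge K/\sigma^2$. For smaller $T$, the trivial bound $2T$ suffices. ∎

### A.3 A Telescoping Lemma

For a mean function $\mu$, let $\mu+y\mathbf e_a$ denote the function with the intercept of arm $a$ raised by $y$.

**Lemma A.3.1.** *Assume Condition 4.1.1, and let $1/T\le y\le\sigma/\ell$. Suppose the functions $I_a\ge0$ satisfy*
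$$\sum_a\sum_{j\ge1}I_a(\mu-jy\mathbf e_a)\le B\quad\text{for every }\mu.$$
*Then $\mathbb E\sum_aI_a(\mu^\star)\le9\ell yB/\sigma$.*

*Proof.* The hypothesis at $\mu+y\mathbf e_a$ shows that $I_a\le B$. Let $J=\lfloor\sigma/(\ell y)\rfloor\ge\sigma/(2\ell y)$, and let $j\le J$. On $(-\infty,\ell\sigma]$, the density of $b_a$ is at most $e^{1+1/(2\ell^2)}\le4$ times the density of $b_a-jy$. Since $\ell\ge2$, we also have $\mathbb P(b_a>\ell\sigma)\le e^{-\ell^2/2}\le1/(KT)$. Therefore
$$\mathbb EI_a(\mu^\star)\le4\,\mathbb EI_a(\mu^\star-jy\mathbf e_a)+B/(KT).$$
Averaging over $j\le J$ and summing over $a$ gives the bound $4B/J+B/T\le9\ell yB/\sigma$. ∎

### A.4 A General Bound for Contextual Bandits

Fix a class $\mathcal H$ of real functions of pairs $z=(X,a)$, and write $+$ for the sum of multisets. A *gauge at scale $v$*, with constants $\Gamma,\Lambda\ge1$, is a function $G(D\mid S)\ge0$ of two finite multisets of pairs with the following properties. It measures how much information in $D$ is new relative to $S$.

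- **(G1)** $G$ is nondecreasing and subadditive in $D$, and nonincreasing in $S$.
- **(G2)** $G(D_1\mid S)+G(D_2\mid S+D_1)\le G(D_1+D_2\mid S)$.
- **(G3)** $G(D\mid S)\le G(D\mid S+S')+\Lambda|S'|$.
- **(G4)** $\mathbb EG(D\mid\emptyset)\le\Gamma$ for every random $D$ with $\mathbb E|D|\le T$.
- **(G5)** $G(\{z\}\mid S)\ge1$ if some $h\in\mathcal H$ has $h(z)>v$ and $\sum_{z'\in S}h(z')^2\le v^2/4$.

Consider an algorithm that plays $\pi_t=\Phi(X_t,m_t)$ for some scores $m_t$. Let $z_t=(X_t,a_t)$. Let $q_{t,a}$ be the excess $q_a(m_t,\mu^\star(X_t,\cdot))$ under the rule $\Phi(X_t,\cdot)$. For $\beta\ge1$, define the *width*
$$w_{t,a}=\sup\Big\{h(X_t,a):h\in\mathcal H,\ \sum_{\tau<t}h(z_\tau)^2\le\beta\Big\}.$$
Call the term $(t,a)$ *covered* if $m_{t,a}-\mu^\star(X_t,a)\le w_{t,a}$.

**Proposition A.4.1.** *Assume Conditions 3.1.1 and 4.1.1, and write $R=\mathrm{BayesFR}_T$. Suppose that:*

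- *(a) $R\le2+4\,\mathbb E\sum_{t,a}q_{t,a}$;*
- *(b) for each $t$, all terms $(t,a)$ are covered with probability at least $1-1/T$;*
- *(c) a gauge with constants $\Gamma,\Lambda$ exists at every scale $v\in[T^{-1/2},1]$.*

*Then $R=O(\ell^{5/2}\sqrt{\beta\Gamma\Lambda T}/\sigma)$ under Condition 4.1.2. For any fixed context sequence, $R=O((\beta\Gamma)^{1/3}(\ell T/\sigma)^{2/3})$.*

*Proof.* Since $\sum_aq_{t,a}\le1$, the uncovered terms and round 1 have total expected excess at most 2. From now on we consider only covered terms.

**Step 1: narrow terms.** If $w_{t,a}\le y$, then
$$q_{t,a}\le\Phi_a\big(X_t,\mu^\star(X_t,\cdot)+y\mathbf e_a\big)-\Phi_a\big(X_t,\mu^\star(X_t,\cdot)\big).\tag{3}$$
For fixed $X_t$, call the right side $I_a(\mu^\star)$. The sum $\sum_{j\ge1}I_a(\mu-jy\mathbf e_a)$ telescopes to at most $\Phi_a(X_t,\mu(X_t,\cdot))$, so Lemma A.3.1 applies with $B=1$. For $y\in[1/T,\sigma/\ell]$, the terms of width at most $y$ therefore have expected excess at most $9\ell Ty/\sigma$.

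**Step 2: marking.** Fix $v\in[T^{-1/2},1]$ and the gauge at that scale, and put $\epsilon=v^2/(8\beta)$. Call a covered term *eligible* if its round lies in a given interval and its width lies in a given subset of $(v,\infty]$. Let $Q$ be the expected total excess of the eligible terms.

If $(t,a_t)$ is eligible, mark round $t$ with probability $\epsilon q_{t,a_t}/\pi_t(a_t)\le\epsilon$, using independent randomness. Let $M$ be the multiset of pairs $z_t$ from marked rounds, and let $M_{<t}$ be its part before round $t$. Since $a_t\sim\pi_t$, we have $\mathbb E|M|=\epsilon Q$.

Let $S^\circ$ be a random selection of the pairs played before the interval. Suppose that, given the whole run, it is independent of the marks and includes each round with probability at most $\epsilon$. We claim that
$$\epsilon Q/2\le\mathbb E\,G(M\mid S^\circ).\tag{4}$$
To see this, condition on the run. If $(t,a_t)$ is eligible, some $h\in\mathcal H$ has $h(z_t)>v$ and $\sum_{\tau<t}h(z_\tau)^2\le\beta$. The sum of $h^2$ over $S^\circ+M_{<t}$ has mean at most $\epsilon\beta=v^2/8$, and it is independent of the mark at $t$. By Markov's inequality and (G5), a marked round has $G(\{z_t\}\mid S^\circ+M_{<t})\ge1$ with probability at least $1/2$. Summing over marked rounds with (G2) proves (4).

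**Step 3: wide terms.** Take $S^\circ=\emptyset$ and the whole horizon. By (4) and (G4), the terms of width greater than $v$ have expected excess at most $16\beta\Gamma/v^2$.

We have not yet used stationarity. Let $v=(\sigma\beta\Gamma/(\ell T))^{1/3}$. If $v\le\sigma/\ell$, then $v\ge T^{-1/2}$, and Steps 1 and 3 give $R=O(\ell Tv/\sigma)$. Otherwise this bound follows from $R\le2T$. This proves the claim for fixed sequences.

Now assume Condition 4.1.2. In Steps 4–6, fix an integer $1\le n<T$ and a scale $T^{-1/2}\le v\le\sigma/(2\ell)$. The eligible terms are those with $n<t\le\min(2n,T)$ and $v<w_{t,a}\le2v$. Set
$$k=\lceil16\Lambda\ell^2\rceil,\qquad p=2\epsilon/k\le\epsilon.$$
Let $\nu_a^\mu$ be the measure $\Phi_a(X,\mu(X,\cdot))\,\mathcal D(dX)$ on pairs with arm $a$, and define
$$\nu^\mu=\sum_a\nu_a^\mu,\qquad\delta_a^\mu=\nu_a^{\mu+2v\mathbf e_a}-\nu_a^\mu\ge0,\qquad\delta^\mu=\sum_a\delta_a^\mu.$$
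Thus $\nu^\mu$ describes deserved exposure and $\delta^\mu$ describes borderline exposure. We write $\mathrm{Poi}(\xi)$ for a Poisson process with intensity measure $\xi$.

**Step 4: comparison with a fair sample.** In every round, couple $a_t$ maximally with an arm $a_t^\star\sim\pi_t^\star$, and regard these arms as part of the run. The expected number of rounds with $a_t\ne a^\star_t$ is $R/2$. Given $\mu^\star$, the pairs $(X_t,a_t^\star)$ are i.i.d. with law $\nu^{\mu^\star}$.

Independently of the run, draw a Poisson variable $N$ with mean $pn$, and select a uniformly random set of $\min(N,n)$ of the first $n$ rounds. Let $S$ consist of their pairs $(X_t,a_t^\star)$, together with $(N-n)_+$ fresh draws from $\nu^{\mu^\star}$. Given $\mu^\star$, we have $S\sim\mathrm{Poi}(pn\nu^{\mu^\star})$.

Let $S^\circ\subseteq S$ come from the selected rounds with $a_t=a_t^\star$. Each round is selected with probability at most $p$, so (4) applies. Since $p\le1/8$, the Poisson Chernoff bound gives
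$$\mathbb E(N-n)_+\le pn\,\mathbb P(N\ge n)\le pn(ep)^n\le p.$$
Hence $\mathbb E(|S|-|S^\circ|)\le p(R/2+1)$, and (G3) gives
$$\epsilon Q/2\le\mathbb EG(M\mid S)+\Lambda p(R/2+1).\tag{5}$$

**Step 5: removing the adaptivity of $M$.** For $t\in(n,2n]$, condition on $\mu^\star$, on $S$, and on everything generated before round $t$. The marked pair of round $t$, if there is one, has a sub-probability law $\xi_t$ of mass $r\le\epsilon\le1/8$. Since $X_t\sim\mathcal D$, inequality (3) gives $\xi_t\le\epsilon\delta^{\mu^\star}$. For $t>T$, set $\xi_t=0$.

The process $\mathrm{Poi}(2\xi_t)$ is nonempty with probability $1-e^{-2r}\ge r$, and a uniformly chosen point of it then has law $\xi_t/r$. It can therefore be coupled to contain the marked pair. Adding an independent $\mathrm{Poi}(2\epsilon\delta^{\mu^\star}-2\xi_t)$ gives a process with conditional law $\mathrm{Poi}(2\epsilon\delta^{\mu^\star})$, whatever the past.

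The sum $D$ of these $n$ processes contains $M$. Given $\mu^\star$, it is independent of $S$ and has law $\mathrm{Poi}(kpn\delta^{\mu^\star})$. For independent processes, define
$$\Psi(\xi\mid\nu)=\mathbb E\,G\big(\mathrm{Poi}(pn\xi)\mid\mathrm{Poi}(pn\nu)\big),\qquad I_a(\mu)=\Psi(\delta_a^\mu\mid\nu^\mu).$$
By superposition, $\Psi$ inherits (G1) and (G2). Splitting $D$ into $k$ copies and then by arm yields
$$\mathbb EG(M\mid S)\le\mathbb EG(D\mid S)\le k\,\mathbb E\sum_aI_a(\mu^\star).\tag{6}$$
The right side no longer involves the algorithm.

**Step 6: telescoping the information.** Fix $\mu$ and $a$. Put $\mu_j=\mu-2jv\mathbf e_a$ and $\nu_{-a}^\mu=\nu^\mu-\nu_a^\mu$. Condition 3.1.1 gives $\nu_{-a}^{\mu_j}\ge\nu_{-a}^\mu$, so by (G1),
$$I_a(\mu_j)\le\Psi\big(\nu_a^{\mu_{j-1}}-\nu_a^{\mu_j}\,\big|\,\nu_a^{\mu_j}+\nu_{-a}^\mu\big).$$
For every $J$, properties (G2) and (G1) then give
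$$\sum_{j=1}^JI_a(\mu_j)\le\Psi\big(\nu_a^\mu-\nu_a^{\mu_J}\,\big|\,\nu_a^{\mu_J}+\nu_{-a}^\mu\big)\le\Psi\Big(\nu_a^\mu\,\Big|\,\sum_{a'<a}\nu_{a'}^\mu\Big).$$
By (G2) and (G4), the right sides sum over $a$ to at most $\Psi(\nu^\mu\mid0)\le\Gamma$. Lemma A.3.1 with $y=2v$ now shows that $\mathbb E\sum_aI_a(\mu^\star)\le18\ell v\Gamma/\sigma$. Combining this with (5) and (6),
$$Q\le\frac{288\,k\ell\beta\Gamma}{\sigma v}+\frac{2\Lambda(R+2)}{k}.\tag{7}$$

**Step 7: summation.** Let $v_0=\sqrt{\ell^3\beta\Gamma\Lambda/T}\ge T^{-1/2}$. If $v_0>\sigma/(2\ell)$, the claim follows from $R\le2T$. Otherwise, split the terms into three groups.

- For widths at most $v_0$, use Step 1.
- For each $v=2^jv_0\le\sigma/(2\ell)$ with $j\ge0$, and each $n=1,2,4,\dots$ below $T$, use (7). There are at most $\ell$ values of each.
- The remaining widths exceed some $v_*\in(\sigma/(2\ell),\sigma/\ell]$. Step 3 bounds their excess by $32\ell\beta\Gamma/(\sigma v_0)$.

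Substituting into (a) and summing the geometric series in $v$, we obtain
$$R\le O\Big(1+\frac{\ell Tv_0}{\sigma}+\frac{k\ell^2\beta\Gamma}{\sigma v_0}\Big)+\frac{8\Lambda\ell^2}{k}(R+2).$$
The last term is at most $(R+2)/2$, and $R$ is finite. Rearranging gives $R=O(\ell^{5/2}\sqrt{\beta\Gamma\Lambda T}/\sigma)$. ∎

### A.5 Proof of Theorems 4.2.1 and 4.2.2

We verify the hypotheses of Proposition A.4.1. Given the history and $X_t$, the vectors $\theta_t$ and $\theta^\star$ are i.i.d. Hence (a) follows from Lemma 3.2.2, as in (1).

Identify each pair with its feature vector $x$. Set $\beta=4\ln(KT)$ and $\mathcal H=\{x\mapsto u\cdot x:\|u\|_2^2\le\beta\}$. Let $\Sigma_t=I+\sum_{\tau<t}x_{\tau,a_\tau}x_{\tau,a_\tau}^\top$. Given the history and $X_t$, we have $\theta_t-\theta^\star\sim\mathcal N(0,2\Sigma_t^{-1})$. With probability at least $1-Ke^{-\beta/4}=1-1/T$, every $x=x_{t,a}$ therefore satisfies
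$$(\theta_t-\theta^\star)\cdot x\le\sqrt\beta\,\|x\|_{\Sigma_t^{-1}}=u\cdot x,\qquad\text{where }u=\sqrt\beta\,\Sigma_t^{-1}x/\|x\|_{\Sigma_t^{-1}}.$$
Since $u^\top\Sigma_tu=\beta$, this $u$ is admissible in the definition of $w_{t,a}$. This proves (b).

For (c), let $\lambda=1/(4\beta T)$ and $A_S=\lambda I+\sum_{x\in S}xx^\top$, and define
$$G(D\mid S)=\log_2\det A_{S+D}-\log_2\det A_S.$$
Property (G2) holds with equality. The single-point increment $\log_2(1+x^\top A_S^{-1}x)$ is nonnegative, nonincreasing in $S$, and at most $\Lambda:=\log_2(1+1/\lambda)$. This gives (G1). It also gives (G3), because
$$G(D\mid S)\le G(D+S'\mid S)=G(S'\mid S)+G(D\mid S+S').$$
Next, $G(D\mid\emptyset)\le d\log_2(1+|D|/\lambda)$, so Jensen's inequality gives (G4) with $\Gamma=d\log_2(1+T/\lambda)$. Finally, in (G5) we have $u^\top A_Su\le\lambda\beta+v^2/4\le v^2/2$ and $u\cdot x>v$. Cauchy–Schwarz then gives $x^\top A_S^{-1}x>2$, as required.

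Thus $\beta,\Lambda=O(\ell)$ and $\Gamma=O(d\ell)$, and both theorems follow. ∎

### A.6 Proof of Theorem 4.3.1

We use Proposition 2 of Russo and Van Roy (2013). Suppose the true mean function lies in a class whose values lie in an interval of length $B$, and the noise is 1-sub-Gaussian. Let $\mathcal N_\alpha$ be the sup-norm covering number of the class at radius $\alpha$. Then, with probability at least $1-2\delta$, the least-squares fits $\hat\mu_t$ satisfy, for all $t$,
$$\sum_{\tau<t}(\hat\mu_t-\mu^\star)^2(z_\tau)\le8\ln(\mathcal N_\alpha/\delta)+2\alpha t\big(8B+\sqrt{8\ln(4t^2/\delta)}\big).$$
Apply this to $\mathcal M$ with $\alpha=1/T$ and $\delta=1/(8T)$. Let $\beta/4$ be the right side at $t=T$, so that $\beta=O(\ell+\ln\mathcal N)$. Define
$$\mathcal C_t=\Big\{\mu\in\mathcal M:\sum_{\tau<t}(\mu-\hat\mu_t)^2(z_\tau)\le\beta/4\Big\}.$$
Since $\mathbb P(\mu^\star\notin\mathcal M)\le2Ke^{-2\ell^2}\le1/(4T)$, we have $\mathbb P(\mu^\star\notin\mathcal C_t)\le1/(2T)$. The same holds for a posterior sample, because $\mathcal C_t$ is determined by the history.

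Take $\mathcal H=\mathcal M-\mathcal M$. The difference of two members of $\mathcal C_t$ is admissible in the definition of the width, so (b) holds for both algorithms.

For TS, (a) follows from exchangeability as before. For the optimistic algorithm, $\mu^\star\in\mathcal C_t$ implies $m_t\ge\mu^\star(X_t,\cdot)$, so the reversed excess in Lemma 3.2.2 vanishes. The other rounds add at most 1 to the expected regret, which gives (a).

For (c), let $G(D\mid S)$ be the greatest length of a sequence, drawn from $D$ without replacement, in which each element is $v$-independent of $S$ plus its predecessors. Independence is preserved when the conditioning multiset shrinks. Splitting a sequence into two subsequences therefore gives (G1), and concatenating two sequences gives (G2). Since $G\le d_E$, properties (G3) and (G4) hold with $\Gamma=\Lambda=d_E$. Property (G5) holds by definition. Proposition A.4.1 completes the proof. ∎

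### A.7 Proof of Theorems 3.1.2, 4.1.3 and 4.1.4

We use two standard observations.

*Testing.* Under mean functions $\mu$ and $\mu'$, the histories before round $t$ have KL divergence $\frac12\mathbb E_\mu\sum_{\tau<t}(\mu-\mu')^2(z_\tau)$, by the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1). If this is at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. Suppose the two fair exposures of an arm in a given context differ by $\Delta$. Conditional on that context in round $t$, the two expected errors on that arm then sum to at least $\Delta/2$.

*Pairing.* Let $\theta$ be standard normal, let $|y|\le1$, and let $|\theta_i|\le2$ on a set $\mathcal B$. Suppose a nonnegative function has values at $\theta$ and $\theta+y\mathbf e_i$ that sum to at least $r$ for all $\theta\in\mathcal B$. Then its prior mean is $\Omega(r\,\mathbb P(\mathcal B))$, since the two densities are within a constant factor.

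**Theorem 4.1.3.** Take $J=\lfloor d/K\rfloor-1$ equally likely user types, so that $JK\ge d/3$. For type $j$, let arm $a$ have mean $\mu(j,a)=\sigma(\theta_{j,a}+\theta_a)$, where $\theta_a$ is its item coordinate and the $\theta_{j,a}$ are distinct further coordinates. Put $n=T/(JK)$ and $v=(2n)^{-1/2}\le\sigma$. Let $r_{j,a}(\theta)$ be the expected error on arm $a$, summed over rounds of type $j$.

Let $\mathcal B=\{|\theta_a|\le1,\ -v\le\mu(j,a)<0\}$, which has probability $\Omega(v/\sigma)$. For $\theta\in\mathcal B$, obtain $\theta'$ by adding $v/\sigma$ to $\theta_{j,a}$. The fair exposure of $(j,a)$ is at most $1/K$ under $\theta$. Under $\theta'$ it is larger by
$$\frac{2}{2+F}-\frac1{1+F}\ge\frac1{4K},$$
where $F\in[K-1,2K-2]$ is the total merit of the other arms.

If $r_{j,a}(\theta)\le n$, then $(j,a)$ is played at most $2n$ times in expectation, and the KL divergence is at most $1/2$. Testing gives $r_{j,a}(\theta)+r_{j,a}(\theta')\ge n/8$. The same inequality is trivial if $r_{j,a}(\theta)>n$. Pairing and summing over $(j,a)$ gives regret $\Omega(JKnv/\sigma)=\Omega(\sqrt{dT}/\sigma)$.

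**Theorem 3.1.2.** Part 1 is the same argument with $J=1$ and without the coordinates $\theta_a$.

For part 2, let $f$ alternate between 1 and 2 on consecutive half-open intervals of length $v=T^{-1/2}$. Adding $v$ to $\mu_1^\star$ changes the fair exposure of arm 1 by at least $1/8$, while the KL divergence is at most $1/2$. Testing and pairing on $\{|\mu_1^\star|\le1\}$ give regret $\Omega(T)$.

**Theorem 4.1.4.** Let $x_{t,1}=\frac12(t/T,1,0)$ and $x_{t,2}=\frac12(0,0,1)$. Let $f(y)=1$ for $y\ge0$ and $f(y)=1/T$ for $y<0$. Take
$$\mathcal B=[1,2]\times[-\tfrac34,-\tfrac12]\times[1,2],\qquad v=\tfrac12T^{-1/3},\qquad\theta'=\theta+v\mathbf e_2.$$
For $\theta\in\mathcal B$, arm 2 has merit 1. The fair exposure of arm 1 jumps from $1/(T+1)$ to $1/2$ at time $t^\star=-\theta_2T/\theta_1\in[T/4,3T/4]$. Under $\theta'$ the jump occurs $vT/\theta_1$ earlier. The two fair policies thus differ by a constant in $\Omega(T^{2/3})$ rounds before $t^\star$.

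If the expected regret under $\theta$ is at most $T^{2/3}$, then arm 1 is played at most $2T^{2/3}$ times before $t^\star$ in expectation. The KL divergence up to that time is then at most $1/16$, and testing applies. In either case, the regrets under $\theta$ and $\theta'$ sum to $\Omega(T^{2/3})$. Pairing completes the proof. ∎
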